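# Sharp bounds on the error of the robust variance in stratified and weight-calibrated case-cohort analyses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The "robust" variance estimate can be too large when a subcohort is drawn without replacement. We determine how large its error can be for weighted Cox estimators, by comparing its large-sample limit with the true asymptotic variance. We assume that the Cox model holds given the baseline sampling strata, whose number is fixed, and that at least $K$ non-cases per case are sampled, in expectation, in every stratum. With design weights, the ratio of the two variances never exceeds $1+1/K$. This is sharp for pure risk, and for relative hazards under stratified sampling. For relative hazards under unstratified sampling the sharp bound is $1+1/(4K)$, and the relative error is at most $L^2/(9K)$ if no subject's cumulative hazard exceeds $L$. If unstratified weights are calibrated on arbitrary auxiliary variables that include a constant, the sharp bound for relative hazards is $1+9/(16K)$. For pure risk we obtain $1+2.35/K$, which we do not claim is sharp. With both stratification and calibration, no bound exists. For the auxiliary variables used by Etievant and Gail, the ratio is unbounded for pure risk even with a perfect proxy, and for relative hazards even with proxies whose correlation with the covariate is arbitrarily close to one. Calibrating also on the stratum indicators restores a bound.

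Keywords: case-cohort, pure risk, robust variance, stratification, two-phase sampling, weight calibration.

## 1. INTRODUCTION

In the case-cohort design of Prentice [1], expensive covariates are measured on the cases and on a random subcohort. Lin and Ying [2] and Barlow [3] estimated the variance of log relative hazards by a sum of squared influences, now called the robust variance. Borgan et al. [4] introduced stratified subcohorts, for which Samuelsen et al. [5] and Gray [6] found the robust variance to be conservative. The general theory of Breslow and Wellner [7] identifies the excess as a weighted sum of squared stratum means of the influences. Weight calibration was developed for relative hazards by Breslow et al. [8] and for pure risk by Shin et al. [9], and Saegusa and Wellner [10] gave asymptotic theory for it under sampling without replacement.

Etievant and Gail [11] treated these options together. Their Table 5 classifies the robust variance, from calculations and simulations, as approximately valid or not for each combination of parameter, design and weights. It is classified as invalid with design weights, except for unstratified relative hazards. It is classified as valid with calibrated weights, provided that the phase-two covariates are well predicted. The robust variance has been used in published stratified studies [12], whose readers cannot recompute it. They need to know how large the error can be. To our knowledge, none of this work bounds it, and the question has not been posed.

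We answer it in terms of one design quantity, the number $K$ of non-cases sampled per case. Table 1 gives the results. The analyses classified as invalid in [11] obey the bound $1+1/K$. Stratified calibrated analyses obey no bound, however good the proxies are.

| Parameter | Unstratified, design weights | Unstratified, calibrated | Stratified, design weights | Stratified, calibrated |
|---|---|---|---|---|
| Relative hazard | $1+\frac{1}{4K}$ | $1+\frac{9}{16K}$ | $1+\frac1K$ | $\infty$ |
| Pure risk | $1+\frac1K$ | at most $1+\frac{2.35}{K}$ | $1+\frac1K$ | $\infty$ |

Table 1. Supremum of the ratio of the limiting robust variance to the true asymptotic variance, over the models and designs of Section 2. For calibrated weights, the supremum is also over auxiliary variables that include a constant. The infinite values already occur with the auxiliary variables of [11].

Section 2 defines the two variances. Section 3 treats design weights and Section 4 calibrated weights. Section 5 compares the results with the numerical work in [11], and Section 6 concludes. Proofs are in the Appendices. References to equations and tables of [11] follow its arXiv version.

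## 2. NOTATION

### 2.1. Model and design

The cohort consists of $n$ independent, identically distributed subjects. Each has baseline information $W=(X,S,T_0,C)$, comprising bounded covariates $X$, a stratum $S\in\{1,\dots,J\}$, an entry time $T_0$ and a censoring time $C$, with $0\le T_0<C\le\tau$. Given $W$, the event time $T$ has hazard $\lambda_0(t)e^{\beta'X}$ on $(T_0,C]$. Thus entry, censoring and stratum may depend on $X$, but they carry no further information on the hazard. Where stated, $X$ may be a function of time that is fixed at baseline.

Let $Y(t)$ be the at-risk indicator, $N(t)$ the counting process, $\Delta=N(\tau)$ the case indicator, and $dM=dN-Ye^{\beta'X}d\Lambda_0$. Put
$$\Gamma(t)=\int_{T_0}^t e^{\beta'X}d\Lambda_0,\qquad \ell=\Gamma(C),$$
so that $\ell$ is the subject's cumulative hazard over the planned follow-up. We assume that $s_0(t)=\mathrm E\{Y(t)e^{\beta'X}\}$ is bounded away from zero and that the Cox information matrix $I$ is nonsingular. A subscript 1 on $\mathrm P$, $\mathrm E$ or $\mathrm{var}$ denotes conditioning on $\Delta=1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathrm P)$.

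Let $\nu_j=\mathrm P(S=j)$, $f_j=\mathrm P(\Delta=1\mid S=j)$ and $f=\mathrm P(\Delta=1)$. A fraction $p_j>0$ of stratum $j$ is drawn without replacement, regardless of case status. Cases have design weight 1 throughout follow-up, and sampled non-cases have weight $1/p_j$. We fix $K>0$ and assume that every stratum supplies at least $K$ non-cases per case:
$$p_j(1-f_j)\ge Kf_j .$$
With $\kappa_j=(1-p_j)/p_j$, this implies
$$\kappa_jf_j\le(1-f_j)/K\le 1/K. \tag{1}$$
We drop the subscript $j$ when $J=1$.

### 2.2. Influences

Let $\bar x(t)=\mathrm E_1(X\mid T=t)$ be the usual risk-set mean. Each full-cohort influence has the form
$$\psi=\int h\,dM,\qquad h=g+b,\qquad g(t)=a'\{X-\bar x(t)\}.$$
By a *relative hazard* we mean any contrast $c'\beta$, for which $a=I^{-1}c$ and $b=0$.

For the *pure risk* $\pi$ of profile $x$ on $(\tau_1,\tau_2]$, we use the scale $\log\{-\log(1-\pi)\}$. Ratios of variances do not depend on this choice. With $\Lambda_{12}=\Lambda_0(\tau_2)-\Lambda_0(\tau_1)$,
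$$a=I^{-1}\Big\{x-\Lambda_{12}^{-1}\int_{\tau_1}^{\tau_2}\bar x\,d\Lambda_0\Big\},\qquad b(t)=\frac{1(\tau_1<t\le\tau_2)}{\Lambda_{12}\,s_0(t)}.$$

Under $\mathrm E_1$, the functions $h$, $g$ and $b$ are evaluated at $T$. We have $\mathrm E\psi=0$ and $\mathrm E_1(g\mid T)=0$, and the full-cohort variance is
$$V_0=\|\psi\|^2=f\,\mathrm E_1h^2=f\,\mathrm E_1g^2+f\,\mathrm E_1b^2. \tag{2}$$

### 2.3. The two variances

We use the linearization of [11, Sections 3.2 and 4.3]; see also [4,7,10]. With $\xi_i$ the subcohort indicator, it reads
$$n^{1/2}(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\Big\{\psi_i+\Big(\frac{\xi_i}{p_{S_i}}-1\Big)(1-\Delta_i)e_i\Big\}+o_P(1).$$
For design weights, $e=\psi$. For weights calibrated on a square-integrable vector $A$ of phase-one variables, $e$ is the residual from the population least squares regression of
$$H=\psi-\Delta\,b(T)$$
on $A$. The term $\Delta b(T)$ is removed because [11] does not calibrate the numerator of the Breslow estimator. Estimated auxiliary variables are replaced by their limits.

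The asymptotic variance, and the mean squared influence that the robust variance estimates, are respectively
$$V=V_0+\sum_j\nu_j\kappa_j\,\mathrm{var}\{(1-\Delta)e\mid S=j\},\qquad V_R=V_0+\sum_j\nu_j\kappa_j\,\mathrm E\{(1-\Delta)e^2\mid S=j\}.$$
Up to the factor $n$, these are the population versions of Equations (14) and (15) of [11], or of (18) and (19) with calibration. Our theorems concern these population quantities. As is known [5,7], $V_0\le V\le V_R$ and
$$V_R-V=\sum_j\nu_j\kappa_j\mu_j^2,\qquad \mu_j=\mathrm E\{(1-\Delta)e\mid S=j\}. \tag{3}$$
A bound $V_R-V\le cV_0$ therefore implies $1\le V_R/V\le1+c$.

## 3. DESIGN WEIGHTS

### 3.1. A bound for all parameters

Equation (3) involves the non-cases, whose weights can be arbitrarily large. The key step is to rewrite it in terms of the cases. For a case, let
$$Q=\exp[-\{\ell-\Gamma(T)\}].$$
This is the probability that a subject with the same baseline information, still at risk at time $T$, would finish follow-up without an event.

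**Lemma 1.** *With design weights, $\mu_j=-f_j\,\mathrm E_1(hQ\mid S=j)$.*

The lemma is an elementary instance of the hazard identities studied by Efron and Johnstone [13].

**Theorem 1.** *With design weights, every relative hazard and pure risk satisfies*
$$V_R-V\le V_0/K.$$
*The supremum of $V_R/V$ is $1+1/K$ for pure risk, with or without stratification, and for relative hazards with stratification.*

A robust confidence interval is thus asymptotically at most 23% too long when $K=2$, and at most 12% too long when $K=4$. The factor $1+1/K$ also appears in Ury's efficiency formula for matched studies [14], where it compares two designs. Here it compares two variances for the same design.

### 3.2. Relative hazards with unstratified sampling

When $J=1$ and $b=0$, the function $h$ has mean zero among the cases, so only the variation of $Q$ matters. Define
$$\rho(L)=\frac{\sinh L-L}{e^L-1-L},\qquad L>0.$$
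This function increases from 0 to $1/2$, and $\rho(L)\le L/3$.

**Theorem 2.** *Consider a relative hazard with design weights and $J=1$.*

*(a) If $\ell\le L$ almost surely, then*
$$V_R-V\le\frac{\rho(L)^2}{K}\,V_0\le\min\Big(\frac{L^2}{9},\frac14\Big)\frac{V_0}{K}.$$
*This also holds with time-varying covariates.*

*(b) Without a restriction on $L$, the supremum of $V_R/V$ is $1+1/(4K)$. It is approached with one binary baseline covariate.*

*(c) For each $L$, the supremum of $(V_R-V)/V_0$ over models with $\ell\le L$ is $\rho(L)^2/K$ when time-varying covariates are allowed.*

Part (a) explains the favorable classification in [11]. If $L\le0.3$ and $K\ge1$, the error is at most 1%. The constant $1/9$ corresponds to Jacobson's bound on the variance of a unimodal distribution [15].

By part (b), a rare outcome is not enough: the risk must be small for individuals. This error arises because cases have weight 1 throughout follow-up. With the original unstratified weighting of [1,3], the quantity being sampled has mean zero and the robust variance is consistent.

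### 3.3. Pure risk with unstratified sampling

For pure risk, $f\,\mathrm E_1b=1$ and $\mathrm E_1g=0$. Lemma 1 and the Cauchy–Schwarz inequality give, when $\ell\le L$,
$$V_R-V=\kappa(1-\eta)^2,\qquad \eta=f\,\mathrm E_1\{h(1-Q)\},\qquad |\eta|\le(1-e^{-L})(fV_0)^{1/2}. \tag{4}$$
Let $m=np$ be the subcohort size. When $\eta$ is small, the robust variance of the estimate exceeds the true one by about $\kappa/n=1/m-1/n$, whatever the profile or the projection interval.

### 3.4. A bound for every unstratified data set

Without stratification, a version of Theorem 1 needs neither asymptotics nor a correct model.

**Proposition 1.** *Let $J=1$ and $m\ge2$, and suppose that there are $D$ cases. Let $\hat V$ and $\hat V_R$ be the estimates in Equations (14) and (15) of [11], for a relative hazard or a pure risk. Whenever they are defined,*
$$\hat V_R\le\Big\{1+\Big(1-\frac mn\Big)\frac{D}{m-1}\Big\}\hat V.$$

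## 4. CALIBRATED WEIGHTS

### 4.1. Calibration that includes the strata

Calibration replaces $\psi$ by a regression residual, to which Lemma 1 does not apply. A bound survives if the residual has mean zero in each stratum.

**Theorem 3.** *Suppose that the linear span of $A$ contains the $J$ stratum indicators. For $J=1$, this means that it contains a constant.*

*(a) We have $V_R-V\le\|e\|^2/K$. Here $\|e\|^2\le V_0$ for a relative hazard, and $\|e\|^2\le4V_0$ for a pure risk.*

*(b) For a relative hazard with $J=1$ and $\ell\le L$,*
$$V_R-V\le\frac{\{1+\rho(L)\}^2}{4K}\,V_0\le\frac{9V_0}{16K}.$$
*The supremum of $V_R/V$ over models and over such $A$ is $1+9/(16K)$.*

*(c) For a pure risk with $J=1$, we have $V_R-V\le2.35\,V_0/K$.*

For a relative hazard, $\|e\|^2=(1-R^2)V_0$, where $R^2$ is the proportion of the variance of $\psi$ explained by $A$. Part (a) thus confirms that good auxiliary variables make the robust variance nearly valid, under the stated condition on $A$. The auxiliary variable that approaches the bound in (b) is chosen adversarially.

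### 4.2. Calibration across strata

The auxiliary variables of [11] are the following:

- a constant;
- the influences for $\beta$ in a Cox model fitted to the cohort with imputed covariates;
- the follow-up time in the projection interval, multiplied by the imputed relative hazard.

They do not include the stratum indicators. The regression on $A$ can then leave a nonzero mean residual in a low-risk stratum. Sampling a fixed number of subjects largely removes this mean from the true variance. The robust variance instead multiplies its square by the large factor $\kappa_j$.

**Theorem 4.** *Use these auxiliary variables, with two strata defined by age at entry and exactly $K$ non-cases per case, in expectation, in each.*

*(a) For every $r>1$, there is a sequence of models with a perfect proxy, and with a hazard $r$ times as large in the older stratum as in the younger, along which a pure risk has*
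$$\frac{V_R}{V}\to1+\frac{(r-1)^2}{4Kr}.$$

*(b) For every $\delta>0$, there is a sequence of models with a proxy whose correlation with the covariate is $(1+\delta^2)^{-1/2}$, along which a relative hazard has $V_R/V\to\infty$.*

*In particular, $V_R/V$ is unbounded for both kinds of parameter.*

With $K=1$ and $r=20$, the limit in (a) is 5.5, whereas the ratio with design weights cannot exceed 2. The limit exceeds $1+1/K$ whenever $r>3+2\sqrt2$. In these models the calibrated estimator has $V/V_0\to1$. It is essentially as precise as the full-cohort estimator, and the robust variance conceals this.

## 5. COMPARISON WITH PUBLISHED NUMERICAL RESULTS

We ran no new simulations, but the tables of [11] provide a check. In their Table 1, the nominal value of $K$ is 2. With stratified design weights, the ratios of the mean robust variance to the mean two-phase variance range from 1.00 to 1.24, against our bound of 1.5. In their Golestan analysis, $K\approx1$ and the largest such ratio is about 1.4, against a bound of 2.

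Equation (4) makes a more specific prediction. Their allocation rule gives $m\approx408$ for $n=10{,}000$, so $1/m-1/n\approx0.00235$. For the three log pure risks in their unstratified analysis, the reported differences between the two variances are 0.0022, 0.0023 and 0.0023. The variances themselves differ by a factor of five. With $K=4$ the prediction is 0.0011, and their Web Tables 12–14 give 0.0011 for all three profiles.

## 6. DISCUSSION

With design weights, the number of non-cases per case in the least heavily sampled stratum limits the error of the robust variance. This allows published analyses to be assessed without their data. The upper bounds of Theorems 1 and 2 also hold for weights post-stratified on case status. By Equations (20) and (21) of [7], the $j$th term of (3) is then divided by $1-f_j$, which the first inequality in (1) absorbs.

With stratified calibrated weights, good proxies give no such guarantee. This supports the recommendation in [11] to use the two-phase variance. If a robust variance must be used, the stratum indicators should be added to the auxiliary variables. If their products with $\Delta$ are added too, every $\mu_j$ vanishes and $V_R=V$, in line with the known behavior of estimated weights [7].

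Two constants remain undetermined. One is the best constant in Theorem 3(c). The other is the best constant in Theorem 2(a) at a fixed $L$ when only baseline covariates are allowed. The stratified bounds assume that the stratum does not predict the hazard beyond the model. We have not treated strata defined by follow-up, a growing number of strata, or missing phase-two data.

## APPENDIX A  PROOFS FOR DESIGN WEIGHTS

In all examples we take $p_j=Kf_j/(1-f_j)$, so that $\kappa_jf_j\to1/K$ as $f_j\to0$. We rescale $h$ by constants freely, since this leaves ratios of variances unchanged. A variance is at most the mean square about any constant. Hence, for any constants $c_j$,
$$V-V_0\le\sum_j\nu_j\kappa_j\big[f_jc_j^2+\mathrm E\{(1-\Delta)(e-c_j)^2\mid S=j\}\big]. \tag{5}$$

### A.1. Proof of Lemma 1

Given $W$, the subject is a non-case with probability $e^{-\ell}$, and then $\psi=-\int_{T_0}^Ch\,d\Gamma$. On $(T_0,C]$, the event time has distribution $e^{-\Gamma(t)}d\Gamma(t)$. Therefore
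$$\mathrm E\{(1-\Delta)\psi\mid W\}=-\int_{T_0}^Ch(t)\,e^{-\{\ell-\Gamma(t)\}}\,e^{-\Gamma(t)}d\Gamma(t)=-\mathrm E\{\Delta\,h(T)\,Q\mid W\}.$$
Since $S$ is part of $W$, we may average over stratum $j$. ∎

### A.2. Proof of Theorem 1

Because $0\le Q\le1$, Lemma 1 gives $\mu_j^2\le f_j^2\,\mathrm E_1(h^2\mid S=j)$. By (1), (2) and (3),
$$V_R-V\le\frac1K\sum_j\nu_jf_j\,\mathrm E_1(h^2\mid S=j)=\frac{V_0}{K}.$$

For sharpness, let $X=\pm1$ with equal probabilities and $\beta=0$. Follow everybody on $(0,1]$, with $\lambda_0=\varepsilon\to0$. Then $\bar x=0$.

For the pure risk at $x=0$ on $(0,1]$, we may take $h(t)=e^{\varepsilon t}$. Use either one stratum or the two strata defined by $X$. For the relative hazard, take $h=X$ and use the two strata.

In each case $V_0\sim\varepsilon$ and $f_j\sim\varepsilon$. On the non-cases of stratum $j$, the influence $\psi$ equals a constant $c_j$ with $|c_j|\sim\varepsilon$. Thus (3) gives $V_R-V\sim\varepsilon/K$, while (5) gives $V-V_0=O(\varepsilon^2)$. Hence $V_R/V\to1+1/K$. ∎

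### A.3. Proof of Theorem 2

*Properties of $\rho$.* We have
$$\frac{\rho(L)}{1-\rho(L)}=\frac{\sinh L-L}{\cosh L-1}.$$
This ratio tends to 0 as $L\to0$ and to 1 as $L\to\infty$. Its derivative has the sign of
$$L\sinh L-2(\cosh L-1)=\sum_{k\ge1}\frac{(2k-2)L^{2k}}{(2k)!}>0.$$
So $\rho$ increases from 0 to $1/2$. Comparing power series coefficients gives $3(\sinh L-L)\le L(e^L-1-L)$, that is, $\rho(L)\le L/3$.

*Part (a).* Put $u=1-Q$. Given $W$, the variable $s=\Gamma(T)$ has density $e^{-s}$ on $(0,\ell]$, and $Q=e^{s-\ell}$. Integration gives
$$\mathrm E(\Delta u\mid W)=e^{-\ell}(e^\ell-1-\ell),\qquad \mathrm E(\Delta u^2\mid W)=2e^{-\ell}(\sinh\ell-\ell). \tag{6}$$
The second expression is $2\rho(\ell)$ times the first. Since $\rho$ is increasing,
$$\mathrm{var}_1(Q)\le2\rho(L)\,\mathrm E_1u-(\mathrm E_1u)^2\le\rho(L)^2.$$
Because $\mathrm E_1g=0$, the Cauchy–Schwarz inequality now gives
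$$|\mathrm E_1(gQ)|\le\rho(L)\,(\mathrm E_1g^2)^{1/2}. \tag{7}$$
By Lemma 1,
$$V_R-V=\kappa f^2\{\mathrm E_1(gQ)\}^2\le\kappa f\rho(L)^2V_0,$$
and (1) completes the proof. No step requires $X$ to be constant in time.

*A family of models.* Fix $w\in(0,1)$, and let $\varepsilon\to0$, with $\tau=1/\varepsilon$ and $\lambda_0=\varepsilon^2$. There are two groups.

- Subjects with $X=0$ are followed on $(0,\tau]$, so they have $\ell=\varepsilon$.
- Subjects with $X=1$ enter uniformly on $(0,\tau-1)$ and are followed for one time unit. We set $e^\beta=L/\varepsilon^2$, so they have hazard $L$ and $\ell=L$.

Choose $\alpha=\mathrm P(X=1)$ so that $\mathrm P_1(X=1)=w$. For fixed $L$, and also for $L=1/\varepsilon$, we have $\alpha=O(\varepsilon)$ and $f\sim\varepsilon/(1-w)$.

Under $\mathrm P_1$, the density of $\{T=t,X=0\}$ is $(1-w)\varepsilon\{1+O(\varepsilon)\}$, uniformly in $t$. The density of $\{T=t,X=1\}$ is $w/(\tau-1)$ on $[1,\tau-1]$, and no larger elsewhere. Hence $T$ lies in $[1,\tau-1]$ with $\mathrm P_1$-probability $1-O(\varepsilon)$, and $\bar x(t)=w+O(\varepsilon)$ there.

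For $t$ in this interval, given $T=t$ and $X=1$, the time since entry has density proportional to $e^{-Ls}$ on $(0,1)$. So $Q$ has exactly its distribution for a case with $\ell=L$. Given $X=0$, we have $Q\ge e^{-\varepsilon}$.

*Part (b).* Take $w=1/2$, $L=1/\varepsilon$ and $g=X-\bar x(t)$. By (6),
$$\mathrm E_1(Q\mid X=1)=\frac{L}{e^L-1}\to0.$$
Thus $Q-(1-X)\to0$ and $g-(X-1/2)\to0$ in $\mathrm P_1$-probability. These variables are bounded, so
$$\mathrm E_1g^2\to\tfrac14,\qquad \mathrm E_1(gQ)\to-\tfrac14. \tag{8}$$
It follows that $V_0\sim f/4$ and $(V_R-V)/V_0\to1/(4K)$.

All non-cases with $X=0$ have the same influence $c=\int\bar x\,d\Lambda_0\in[0,\varepsilon]$. Non-cases with $X=1$ have total probability $\alpha e^{-L}$ and satisfy $|\psi|\le L$. By (5),
$$V-V_0\le\kappa\{f\varepsilon^2+\alpha e^{-L}(L+\varepsilon)^2\}=O(\varepsilon^2)=o(V_0). \tag{9}$$
Hence $V_R/V\to1+1/(4K)$.

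*Part (c).* Fix $L$, and let $\bar u$ be the mean of $u$ among cases with $\ell=L$. For these cases, $u$ has an increasing density, proportional to $(1-u)^{-2}$ on $(0,1-e^{-L})$. Therefore $\bar u\ge(1-e^{-L})/2$. By (6), their second moment is $2\rho(L)\bar u$, and this is strictly less than $(1-e^{-L})\bar u$. So $\rho(L)<\bar u$, and we may take $w=\rho(L)/\bar u$.

Add the time-varying covariate $q(t)=\exp[-\{\ell-\Gamma(t)\}]$, with coefficient zero. The information matrix is nonsingular, since $X$ varies given $T$, and $Q$ varies given $T$ and $X=1$. Choose the contrast for which $g(t)=q(t)-\mathrm E_1(Q\mid T=t)$. Then
$$\mathrm E_1(gQ)=\mathrm E_1g^2=\mathrm E_1\mathrm{var}_1(Q\mid T)\to2\rho(L)w\bar u-(w\bar u)^2=\rho(L)^2.$$
Consequently $(V_R-V)/V_0=\kappa f\,\mathrm E_1g^2\to\rho(L)^2/K$. ∎

### A.4. Proof of Proposition 1

Let $z_i$ be the estimated influences, including their design weights. They sum to zero over the case-cohort sample. For $\hat\beta$, their sum is a multiple of the weighted score at its root. For a Breslow increment, the remaining terms sum to zero by the definition of that increment. The influences for pure risk are linear combinations of these.

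Let $G_1$ and $G_0$ be the sums of $z_i^2$ over the cases and over the sampled non-cases. Let $Z$ be the sum of $z_i$ over the sampled non-cases. The sum over the cases is then $-Z$, so $Z^2\le DG_1$.

With $p=m/n$, substituting the joint inclusion probabilities into Equations (14) and (15) of [11] gives
$$\hat V=\frac n{n-1}(G_1+pG_0)+\frac{1-p}{m-1}(mG_0-Z^2),\qquad \hat V_R=G_1+G_0.$$
At most $m$ non-cases are sampled, so $Z^2\le mG_0$ and hence $\hat V\ge G_1$. Finally,
$$\hat V_R-\hat V\le\frac{1-p}{m-1}(Z^2-G_0)\le\frac{(1-p)D}{m-1}\,G_1\le\frac{(1-p)D}{m-1}\,\hat V.\qquad∎$$

## APPENDIX B  PROOFS FOR CALIBRATED WEIGHTS

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of $A$, so that $e=\Pi H$. Put $\sigma_g^2=f\,\mathrm E_1g^2$ and $\sigma_b^2=f\,\mathrm E_1b^2$. By (2), $\sigma_g^2+\sigma_b^2=V_0$. The triangle inequality gives
$$\|H\|\le V_0^{1/2}+\sigma_b. \tag{10}$$

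### B.1. Proof of Theorem 3

*Part (a).* The residual has mean zero in each stratum. So $\mu_j=-\mathrm E(\Delta e\mid S=j)$, and $\mu_j^2\le f_j\,\mathrm E(e^2\mid S=j)$. Now use (1) and (3). The bounds on $\|e\|^2$ follow from $\|e\|\le\|H\|$ and (10).

*Upper bounds in (b) and (c).* Here $\mu=-\langle\Delta-f,\Pi H\rangle$ and $\|\Delta-f\|\le f^{1/2}$. The map $2\Pi-\mathrm{Id}$ is an isometry. Writing $2\Pi$ as the sum of this map and the identity gives the projection form of Buzano's inequality [16]:
$$2|\mu|\le f^{1/2}\|H\|+|\langle\Delta-f,H\rangle|. \tag{11}$$
By Lemma 1 and $\mathrm E\psi=0$, we have $\mathrm E(\Delta\psi)=f\,\mathrm E_1(hQ)$. Hence
$$\langle\Delta-f,H\rangle=f\,\mathrm E_1(gQ)+f\,\mathrm E_1\{b\,(Q-1+f)\}.$$
By (7) and $|Q-1+f|\le1$, its absolute value is at most $f^{1/2}\{\rho(L)\sigma_g+\sigma_b\}$.

For a relative hazard, $\sigma_b=0$, and (10) and (11) give $2|\mu|\le\{1+\rho(L)\}(fV_0)^{1/2}$. For a pure risk, they give
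$$2|\mu|\le f^{1/2}\big(V_0^{1/2}+\tfrac12\sigma_g+2\sigma_b\big)\le\Big(1+\frac{\sqrt{17}}2\Big)(fV_0)^{1/2}.$$
Both bounds follow from $V_R-V=\kappa\mu^2$ and (1), since $(1+\sqrt{17}/2)^2/4<2.35$.

*Sharpness in (b).* Use the models of Theorem 2(b), with a perfect proxy for $X$, so that $\psi$ is a function of phase-one data. Define the mean-zero unit vectors
$$d=\frac{\Delta-f}{\|\Delta-f\|},\qquad \phi=-\frac{\psi}{\|\psi\|}.$$
By Lemma 1 and (8), $\langle d,\phi\rangle\to1/2$.

Take $A=(1,\,d-\phi)$. Since $d+\phi$ is orthogonal to both components, $\Pi\phi=(d+\phi)/2$. Thus $e=(\psi-V_0^{1/2}d)/2$, and
$$V_R-V=\kappa f(1-f)\,V_0\,\frac{(1+\langle d,\phi\rangle)^2}{4}\sim\frac{9V_0}{16K}.$$
Also $\mathrm{var}\{(1-\Delta)d\}=f^2$, so
$$V-V_0\le\frac\kappa2\big[\mathrm{var}\{(1-\Delta)\psi\}+V_0f^2\big].$$
This is $o(V_0)$, by (9) and $\kappa f^2\to0$. Hence $V_R/V\to1+9/(16K)$. ∎

### B.2. Proof of Theorem 4

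In both constructions, $\beta=0$ and the strata have equal probabilities. Stratum 1 enters at age 0 and stratum 2 at age 1. The proxy $\tilde X=\pm1$ is a fair sign, independent of stratum, censoring and event time, and it is also the imputed covariate. The projection interval is $(0,\tau]$.

The Cox model with imputed data then has coefficient zero and risk-set mean zero. Up to scale, the auxiliary vector is therefore
$$A=\{1,\ \tilde XM(\tau),\ F\},$$
where $F=\min(T,C)-T_0$ is the follow-up time. The variable $\tilde XM(\tau)$ is orthogonal to every square-integrable variable that does not involve $\tilde X$.

*Part (a).* Let $X=\tilde X$. Follow stratum $j$ on $(j-1,j]$, where the baseline hazard is $\lambda_j$, with $\lambda_1=\varepsilon$ and $\lambda_2=r\varepsilon$. Let $\varepsilon\to0$ with $r$ fixed.

For the pure risk at $x=0$, we have $g=0$. After rescaling,
$$b(t)=\frac1{s_0(t)}=2e^{\lambda_j(t-j+1)}\quad\text{on }(j-1,j].$$
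This gives
$$H=-2(e^{\lambda_SF}-1),\qquad \mathrm EH=-(1+r)\varepsilon,\qquad V_0=2\sum_j(e^{\lambda_j}-1)\sim2(1+r)\varepsilon.$$

As $H$ does not involve $\tilde X$, the variable $e$ is its residual on $(1,F)$. Non-cases have $F=1$. We have $\mathrm E|1-F|=O(\varepsilon)$ and $|H|=O(\varepsilon)$ uniformly, so $\mathrm{cov}(H,F)=O(\varepsilon^2)$. Also $\mathrm{var}(F)\sim(1+r)\varepsilon/6$. The regression slope is therefore $O(\varepsilon)$.

On the non-cases of stratum $j$, the residual is thus a constant
$$c_j=-2\lambda_j+(1+r)\varepsilon+O(\varepsilon^2),$$
so that $|c_j|\sim(r-1)\varepsilon$. Since $\kappa_j\sim1/(K\lambda_j)$, Equation (5) gives $V-V_0=O(\varepsilon^2)$. Equation (3) gives
$$V_R-V\sim\frac{(r-1)^2\varepsilon}{2K}\Big(1+\frac1r\Big).$$
Dividing by $V\sim2(1+r)\varepsilon$ proves (a).

*Part (b).* Let $U=\pm1$ be a fair sign independent of $(\tilde X,S)$, and let $X=\tilde X+\delta U$. Then $\mathrm E(X\mid\tilde X,S)=\tilde X$, and the correlation is as stated.

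Follow stratum 1 on $(0,1]$. Follow stratum 2 on $(1,2]$ if $U=-1$, and on $(1,3]$ if $U=1$. Let $\lambda_0=\varepsilon$ on $(0,1]$ and $\lambda_0=\lambda$ on $(1,3]$. Here $\lambda<2/5$ is fixed and small enough that $p_2<1$, while $\varepsilon\to0$.

We have $\bar x(t)=0$ for $t\le2$. For $t>2$, everybody at risk has $U=1$, and $\bar x(t)=\delta$. After rescaling,
$$\psi=\tilde XM(3)+\delta\,UM(2).$$
The first term is in the span of $A$. The second has mean zero and does not involve $\tilde X$. Hence
$$e=\delta\{UM(2)-\gamma(F-\mathrm EF)\},\qquad \gamma=\frac{\mathrm E\{UM(2)F\}}{\mathrm{var}(F)}.$$

Stratum 1 contributes nothing to the numerator of $\gamma$, since $U$ is independent of $M(2)$ and $F$ there. In stratum 2, $T'=T-1$ is exponential with rate $\lambda$, and $M(2)=-\lambda$ when $T'>1$. Therefore
$$\mathrm E\{UM(2)F\}=\tfrac14\,\mathrm E\big[M(2)\{\min(T',2)-\min(T',1)\}\mid S=2\big]=-\tfrac14e^{-\lambda}(1-e^{-\lambda}).$$
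As $\mathrm{var}(F)$ has a positive finite limit, $\gamma$ has a nonzero finite limit. Moreover,
$$\mathrm EF\to\frac12+\frac{(1-e^{-\lambda})+(1-e^{-2\lambda})}{4\lambda}\ge\frac54-\frac{5\lambda}8>1.$$

On the non-cases of stratum 1, we have $F=1$ and $M(2)=-\varepsilon$. So $e=c_1-\delta\varepsilon U$ there, where $c_1=\delta\gamma(\mathrm EF-1)$ has a nonzero limit. Since $f_1\sim\varepsilon$ and $\kappa_1\sim1/(K\varepsilon)$, the contribution of stratum 1 to (5) is bounded. So are $V_0$ and the contribution of stratum 2. Thus $V$ stays bounded, while (3) gives
$$V_R-V\ge\tfrac12\,\kappa_1(1-f_1)^2c_1^2\to\infty.\qquad∎$$
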